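# A SHARP GAP THRESHOLD FOR DENOISING-SCREENING OF HIGH-DIMENSIONAL CONTAMINATED DATA

Claude

*Autonomous unpublished manuscript*

This article determines how far noisy responses must stay from the regression plane for feature screening to be both fast and sample-efficient. Above an explicit threshold, a sign-based version (SHDS) of the hybrid denoising-screening (HDS) of Wang et al. (in press) converges from zero to the minimax error of clean data, and it screens at the optimal signal strength. Below the threshold, exhaustive search still succeeds, but efficient statistical query algorithms need a sample size quadratic in the sparsity. Section S1 describes the model and compares our results with earlier work. Section S2 gives the algorithm. The theorems are stated in Section S3 and proved in Section S4.

## S1 The comparison of SHDS with HDS and other robust methods

We begin with the model. Let $(\boldsymbol x_i,\epsilon_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol x,\epsilon)$, where $\boldsymbol x\in\mathbb R^p$ has mean zero and covariance $\Sigma$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $\boldsymbol x$. The indices are divided into a clean set $\mathcal I_1$ and a noisy set $\mathcal I_0$, both fixed and unknown, and

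$$y_i=\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^*+\epsilon_i\quad(i\in\mathcal I_1),\qquad |y_i-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^*|>\nu\sigma\quad(i\in\mathcal I_0).\tag{S1.1}$$

We call $\nu$ the *gap*. The noisy responses are otherwise arbitrary and may depend on the whole sample. The noise-to-clean ratio (NCR) $|\mathcal I_0|/|\mathcal I_1|$ is at most $\kappa\in(0,1)$. The support $\mathcal M$ of $\boldsymbol\beta^*$ has size $m\ge1$. After conditioning on the labels, (S1.1) covers the mixture

$$f(y|\boldsymbol x)=\pi_1f_1(y|\boldsymbol x)+\pi_0f_0(y|\boldsymbol x),\qquad f_0(y|\boldsymbol x)=0\ \text{ if }|y-\boldsymbol x^{\mathrm T}\boldsymbol\beta^*|\le\nu\sigma,\tag{S1.2}$$

where $f_1$ is the $N(\boldsymbol x^{\mathrm T}\boldsymbol\beta^*,\sigma^2)$ density.

HDS alternates between trimming large residuals and iterative hard thresholding (IHT) to $K$ features. Theorem 2 of Wang et al. uses a gap of the form (S1.2) to make $\boldsymbol\beta^*$ a population fixed point. Their main results, Theorems 4 and 5, give an error of order $\sqrt{K\log p/n}$ and the sure screening property. These results are local: the initial value must lie in a ball around $\boldsymbol\beta^*$, on which stability and curvature of the population loss are assumed. With $\min_{\mathcal M}|\beta_j^*|\asymp n^{-\tau_1}$, $K\asymp n^{\tau_3}$ and $\log p\asymp n^{\tau_0}$, their screening condition is $2\tau_1+\tau_3+\tau_0<1$.

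By changing the iteration, we remove both the initial value and the assumptions on the loss. For Gaussian features, all that is required of the contamination is

$$\nu>\nu_c(\kappa):=\frac{1}{\sqrt{1-\kappa^2}}\,\min\Big\{u_1+\kappa u_2:\ u_1,u_2>0,\ e^{-u_1^2/2}+e^{-u_2^2/2}=1\Big\}.\tag{S1.3}$$

The screening condition improves to $\max\{2\tau_1,\tau_3\}+\tau_0<1$, and a computational lower bound matches (S1.3) exactly at every $\kappa$. For instance, $\nu_c(0.2)\approx0.76$, $\nu_c(0.6)\approx2.17$ and $\nu_c(0.9)\approx5.11$. Noisy responses may therefore lie well inside the range of the clean ones.

The closest other work is Diakonikolas et al. (2026), who study (S1.2) without gap or sparsity. For small $\pi_0$, they find the minimax rate $\sigma\{\sqrt{p/n}+\pi_0/\sqrt{\log(n\pi_0^2/p+e)}\}$. They also show that efficient statistical query algorithms cannot beat the order $\sigma\pi_0$. Convex methods attain this order up to logarithms (Dalalyan and Thompson, 2019), and it does not vanish at a fixed NCR.

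Much faster consistency is known when the corruptions are independent of the features (Suggala et al., 2019; d'Orsi et al., 2021). Oracle behavior is also known when the outliers have diverging size (Hammouda et al., 2024; for location, Klooster and Nielsen, 2025). To our knowledge, no earlier polynomial-time method is proved to attain the clean-data rate from an uninformed start with a fixed NCR, a fixed gap and feature-dependent noises. We are also unaware of an earlier sharp computational threshold for the gap.

Several tools are borrowed. Hard-thresholded sign iterations appear in Shen et al. (2023) and Xu et al. (2026), the latter with a quantile-based step size. Our IHT analysis uses the enlarged sparsity of Jain et al. (2014), the descent argument of Xu and Chen (2014), and an inequality of Liu and Barber (2020). The voting step adapts the idea of Diakonikolas et al. (2026) of using observations with a large projection. The completion step is a forward-backward search in the style of Zhang (2011).

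The passage from vanishing conditional moments to computational lower bounds follows Feldman et al. (2017), Diakonikolas et al. (2017), Damian et al. (2024) and Chen et al. (2026). The new ingredients are the curve (S1.3), an iteration that works down to it, and a contamination that works up to it.

## S2 The implementation details and the final algorithm for SHDS

Let $\mathbf X$ be the design matrix, with columns $\mathbf X_j$. Write $\langle\boldsymbol u,\boldsymbol v\rangle_n=\boldsymbol u^{\mathrm T}\boldsymbol v/n$, with norm $\|\cdot\|_n$, and $\|\boldsymbol w\|_\Sigma^2=\boldsymbol w^{\mathrm T}\Sigma\boldsymbol w$. Let $r_i(\boldsymbol\beta)=y_i-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta$, and let $\operatorname{med}(\boldsymbol\beta)$ be a median of the $|r_i(\boldsymbol\beta)|$. The operator $H(\cdot;K)$ keeps $K$ entries of largest magnitude and sets the others to zero. The number $\Lambda$ is the eigenvalue bound in Condition C1 below.

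For a window $a\in(0,\infty]$, put $\psi_a(r)=\operatorname{sign}(r)I(|r|\le a)$. The update $\boldsymbol\beta\mapsto U_a(\boldsymbol\beta)$ of a $K$-sparse vector has two parts.

*Denoising.* Let $\boldsymbol\psi=(\psi_a(r_i(\boldsymbol\beta)))_{i\le n}$. With a constant $\theta>0$, set

$$\eta=\theta\operatorname{med}(\boldsymbol\beta),\qquad\mathcal L(\boldsymbol\gamma)=\tfrac12\|\mathbf X\boldsymbol\beta+\eta\boldsymbol\psi-\mathbf X\boldsymbol\gamma\|_n^2.$$

*Screening.* From $\boldsymbol\gamma^{(0)}=\boldsymbol\beta$, run

$$\boldsymbol\gamma^{(l+1)}=H\big(\boldsymbol\gamma^{(l)}-(4\Lambda)^{-1}\nabla\mathcal L(\boldsymbol\gamma^{(l)});K\big),\qquad l=0,\dots,N-1.$$

Return $U_a(\boldsymbol\beta)=\boldsymbol\gamma^{(l+1)}$ for an $l$ minimizing $\|\boldsymbol\gamma^{(l+1)}-\boldsymbol\gamma^{(l)}\|_2$.

The untrimmed update $U_\infty$ makes progress far from $\boldsymbol\beta^*$, and a trimmed update makes progress near it. Condition (S1.3) ensures that the two regions overlap for some window. That window depends on unknown quantities, so we try a grid. Given a set $\mathcal C$ of candidates and $h>0$, we compare them by the vote

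$$W(\boldsymbol b)=\max_{\boldsymbol b'\in\mathcal C}\frac1n\sum_{i=1}^nI\big(|\boldsymbol x_i^{\mathrm T}(\boldsymbol b-\boldsymbol b')|>2h\big)\Big\{I\big(|r_i(\boldsymbol b)|>h\big)-\frac12\Big\}.$$

Algorithm 1 collects the steps. There $U_a^T$ denotes $T$ successive updates.

**Algorithm 1** The computation of SHDS

**input:** the data, the integers $K,T$, and constants $\Lambda,\theta,N,J,C_0$.

1. *Untrimmed run.* Set $\bar{\boldsymbol\beta}=U_\infty^T(\mathbf 0)$ and $\hat\sigma=\operatorname{med}(\bar{\boldsymbol\beta})$.
2. *Trimmed runs.* Set $\mathcal C=\{U_{j\hat\sigma/J}^T(\bar{\boldsymbol\beta}):j=1,\dots,J^2\}$.
3. *Vote.* With $h=J\hat\sigma$, let $\check{\boldsymbol\beta}$ minimize $W$ over $\mathcal C$.
4. *Final run.* Set $\hat{\boldsymbol\beta}=U_{\hat\sigma/J}^T(\check{\boldsymbol\beta})$, and let $S_0$ be its support.
5. *Completion.* On a second batch of $n$ observations, compute $\psi_i=\psi_{\hat\sigma/J}(r_i(\hat{\boldsymbol\beta}))$. Let $\mathrm{RSS}(S)$ be the minimum of $\|\boldsymbol\psi-\mathbf X\boldsymbol\gamma\|_n^2$ over $\boldsymbol\gamma$ supported in $S$, and let $\lambda=C_0\sqrt{\log p/n}$. Start from $S=S_0$. While it is possible, either add a feature that lowers RSS by more than $3\lambda^2$, or delete a feature outside $S_0$ whose removal raises RSS by less than $\lambda^2$.

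**output:** $\hat{\boldsymbol\beta}$ and the final set $\hat{\mathcal M}=S$.

Steps 1–4 take $O(npT)$ operations. The second batch is needed only for $\hat{\mathcal M}$. Under (S1.2), the batches can be the two halves of one sample.

## S3 Theoretical results

Let $p\ge2$, $K\le p$, $V=K\log(ep/K)$ and $\xi=\sqrt{V/n}$. Fix a slack $\alpha\in(0,1/2)$. We use C1 together with either C2 or C2′.

**C1.** For every $3K$-sparse $\boldsymbol w$, $\Lambda^{-1}\|\boldsymbol w\|_2^2\le\|\boldsymbol w\|_\Sigma^2\le\Lambda\|\boldsymbol w\|_2^2$.

**C2.** $\boldsymbol x$ is Gaussian, $\kappa\le1-2\alpha$, and $\nu\ge\nu_c(\kappa+\alpha)+\alpha$.

**C2′.** For every $3K$-sparse $\boldsymbol w$ with $\|\boldsymbol w\|_\Sigma=1$, the variable $\boldsymbol x^{\mathrm T}\boldsymbol w$ has a density bounded by $B$, and $E\exp\{(\boldsymbol x^{\mathrm T}\boldsymbol w)^2/B^2\}\le2$. Also $\kappa\le1-2\alpha$ and $\nu\ge\nu_0$, where $\nu_0=\nu_0(B,\alpha)$ is a constant fixed in the proof.

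The minimum in (S1.3) is concave in $\kappa$, so $\nu_c$ is continuous on $(0,1)$. Hence every pair $(\kappa,\nu)$ satisfying (S1.3) meets the inequalities of C2 for some $\alpha$.

**Theorem 1.** *Assume (S1.1), C1, and either C2 or C2′. There are constants $\theta,N,J,C$ and $\varrho\in(0,1)$, depending only on $\Lambda,\alpha,B$, with the following property. Suppose that*

$$K\ge Cm,\qquad n\ge CK\log(ep/K),\qquad T\ge C\log(n+\|\boldsymbol\beta^*\|_2/\sigma).$$

*With probability at least $1-e^{-V}$, simultaneously for all admissible noisy responses, the $t$th iterate of Step 4 is within $C\sigma(\varrho^t+\xi)$ of $\boldsymbol\beta^*$, and*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le C\sigma\sqrt{\frac{K\log(ep/K)}{n}}.$$

For $K\asymp m$, this is the minimax rate without contamination (Raskutti et al., 2011). The algorithm is not given $\sigma$, $\Sigma$, $\kappa$ or $\nu$. Theorem 1 already yields $\mathcal M\subset S_0$ when all nonzero coefficients exceed $C\sigma\xi$ in magnitude. The completion step removes the factor $\sqrt K$ from this requirement.

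**Theorem 2.** *Let two independent batches satisfy the assumptions of Theorem 1 with C2. There are constants $C_0,C$, depending only on $\Lambda,\alpha$, such that if*

$$n\ge CK\log(ep/K)\log n\qquad\text{and}\qquad\min_{j\in\mathcal M}|\beta_j^*|\ge C\sigma\sqrt{\log p/n},$$

*then, with probability at least $1-C/n-C/p$, Step 5 stops in fewer than $K$ moves and $\hat{\mathcal M}=\mathcal M\cup S_0$. In particular, $\mathcal M\subset\hat{\mathcal M}$ and $|\hat{\mathcal M}|\le2K$.*

By the usual Fano argument, this order of signal strength is necessary even for clean data when $K\le\sqrt p$.

We turn to gaps below the curve. A statistical query algorithm with sample size $n$ adaptively submits functions $g(\boldsymbol x,y)\in[0,1]$. For each, an oracle returns $\mu=Eg$ up to an error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ (Feldman et al., 2017). Put $d(t)=t/\sqrt{1-t^2}$.

**Theorem 3.** *Fix $\kappa\in(0,1)$ and $0\le\nu<\nu_c(\kappa)$. There is a constant $\chi=\chi(\kappa,\nu)\ge1$, and for each unit vector $\boldsymbol v$ there is a law $P_{\boldsymbol v}$ of the form (S1.2) with*

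$$\boldsymbol x\sim N(\mathbf 0,\mathbf I_p),\qquad\sigma=1,\qquad\pi_0/\pi_1=\kappa,\qquad\boldsymbol\beta^*=d(\kappa)\boldsymbol v,$$

*such that the following holds. Let $p\ge m^2$, and let $\boldsymbol v$ be uniform among the vectors with $m$ nonzero entries, each equal to $\pm m^{-1/2}$.*

*(a) Let $\rho=4\chi n(m^2/p)^{m/(2\sqrt{\chi n})}$. For any algorithm that makes $Q$ queries and returns $\hat{\boldsymbol\beta}$ and a set $\hat{\mathcal M}$ of at most $2K$ features, there is a valid oracle for which*

$$P(\hat{\mathcal M}\cap\mathcal M\ne\emptyset)\le\frac{2Km}p+Q\rho,\qquad P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le d(\kappa)/2\big)\le\frac{m^2}p+Q\rho.$$

*(b) Let $P_0$ be the product of the $\boldsymbol x$- and $y$-marginals of $P_{\boldsymbol v}$, which do not depend on $\boldsymbol v$. Every polynomial $g$ of $n$ observations with degree at most $m^2/(4\chi n)$ satisfies*

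$$\big|E_{\boldsymbol v}E_{P_{\boldsymbol v}^n}g-E_{P_0^n}g\big|^2\le\frac{m^2}{p}\operatorname{Var}_{P_0^n}(g).$$

The next result shows that this obstruction is computational.

**Proposition 1.** *Replace $\mathcal C$ in Step 2 by the set of all $K$-sparse vectors. Then Theorems 1 and 2 hold with the gap requirement in C2 weakened to $\nu\ge\alpha$.*

To see the transition in one example, let $m\to\infty$ with $p=m^3$, $n=\lceil m^{3/2}\rceil$ and $K$ a large multiple of $m$. Take the features and coefficients of Theorem 3. If $\nu>\nu_c(\kappa)$, SHDS is consistent and retains all relevant features with probability tending to one, for every $f_0$. If $\nu<\nu_c(\kappa)$, retaining even one relevant feature with nonvanishing probability can require $p^{cm^{1/4}}$ queries.

Theorem 3 concerns the two stated classes of algorithms, and it is informative only when $n=o(m^2)$. The constants in Theorems 1 and 2 are not optimized, and they deteriorate as $\alpha\to0$.

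## S4 Proofs

The algorithm is scale equivariant, so we take $\sigma=1$. The positive constants $c,C$ depend only on $\Lambda,\alpha,B$ and may change between lines. Gaussian features satisfy the distributional part of C2′ with $B=2$. The sample size condition lets us assume that $\xi$ is below any given constant. Write $q(t)=e^{-t^2/2}$, and let $\phi$ be the standard normal density.

### S4.1 Proof of Theorem 1

We first establish four lemmas. Let $\mathcal A$ consist of the intersections of at most three open or closed half-spaces in $(\boldsymbol x,\epsilon)$, each involving at most $3K$ coordinates of $\boldsymbol x$.

**Lemma 1.** *With probability at least $1-e^{-V}$, the following hold.*

*(a) For all $3K$-sparse $\boldsymbol w$, $\big|\|\mathbf X\boldsymbol w\|_n-\|\boldsymbol w\|_\Sigma\big|\le C\xi\|\boldsymbol w\|_\Sigma$, and hence*

$$(2\Lambda)^{-1}\|\boldsymbol w\|_2^2\le\|\mathbf X\boldsymbol w\|_n^2\le2\Lambda\|\boldsymbol w\|_2^2.\tag{S4.4}$$

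*(b) Let $g=1$, or $g=\boldsymbol x^{\mathrm T}\boldsymbol w$ with $\|\boldsymbol w\|_0\le3K$ and $\|\boldsymbol w\|_\Sigma\le1$. For all such $g$, all $\Omega\in\mathcal A$ and $\mathcal I\in\{\mathcal I_0,\mathcal I_1\}$,*

$$\Big|\sum_{i\in\mathcal I}\big\{(gI_\Omega)(\boldsymbol x_i,\epsilon_i)-E(gI_\Omega)\big\}\Big|\le Cn\xi.$$

**Proof of Lemma 1.** There are at most $e^{3V}$ supports of size $\min\{3K,p\}$. Part (a) follows from Bernstein's inequality for $(\boldsymbol x_i^{\mathrm T}\boldsymbol w)^2$ and a union bound over a $1/4$-net of the $\|\cdot\|_\Sigma$ unit sphere on each support.

By Sauer's lemma, the half-spaces cut out at most $e^{3V}\{e\ell/(3K+2)\}^{3K+2}$ subsets of $\ell\ge3K+2$ points. If $\mathcal A$ shatters the points, $2^\ell$ is at most the cube of this number. Thus $\mathcal A$ has VC dimension at most $CV$. By Haussler (1995), its $L^2$ covering number at radius $t\le1$ is at most $(C/t)^{CV}$ under every probability measure.

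Fix $g$ and $\mathcal I$. Let $Z$ be the supremum over $\Omega$ of the left side in (b), and let $Z'$ be its Rademacher version. Put $S^2=\sum_{i\in\mathcal I}g(\boldsymbol x_i)^2$. Given the data, Dudley's entropy bound with weights $g(\boldsymbol x_i)^2/S^2$ gives $EZ'\le CS\sqrt V$. The bounded differences inequality gives $Ee^{t(Z'-EZ')}\le e^{t^2S^2/2}$, again conditionally. By symmetrization and the sub-Gaussian assumption,

$$Ee^{\xi Z}\le Ee^{2\xi Z'}\le Ee^{2C\xi S\sqrt V+2\xi^2S^2}\le e^{C^2V}Ee^{3\xi^2S^2}\le e^{C'V}.$$

Hence $P(Z>C''n\xi)\le e^{-(C''-C')V}$. On each support $Z$ is a seminorm in $\boldsymbol w$, so it suffices to control it on $1/2$-nets. These have at most $e^{3V}5^{3K}$ points in total, and a union bound finishes the proof. ■

For the rest of this subsection we work on the event of Lemma 1. For a $K$-sparse $\boldsymbol\beta$, write

$$\boldsymbol\Delta=\boldsymbol\beta^*-\boldsymbol\beta,\qquad z=\boldsymbol x^{\mathrm T}\boldsymbol\Delta,\qquad\delta=\|\boldsymbol\Delta\|_\Sigma,\qquad\hat\delta=\|\mathbf X\boldsymbol\Delta\|_n.$$

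For a window $a$ and its vector $\boldsymbol\psi$, define

$$D=\langle\mathbf X\boldsymbol\Delta,\boldsymbol\psi\rangle_n,\qquad G=\sup\{\langle\mathbf X\boldsymbol w,\boldsymbol\psi\rangle_n:\|\boldsymbol w\|_0\le3K,\ \|\mathbf X\boldsymbol w\|_n\le1\}\le1,$$

$$F_a=E[z\psi_a(z+\epsilon)]-\kappa E[|z|I(|z|>\nu-a)].$$

Put $\bar\pi=|\mathcal I_1|/n$. Since $\bar\pi\ge1/(2-2\alpha)\ge(1+\alpha)/2$,

$$\bar\pi(1-\alpha/4)\ge1/2+\alpha/4.\tag{S4.5}$$

**Lemma 2.** *For all $K$-sparse $\boldsymbol\beta$ and all $a$, we have $D\ge\bar\pi F_a-C\xi\delta$. If $a<\nu$, then $G\le C\{\delta+\delta/(\nu-a)+\xi\}$. Moreover, for a constant $A=A(B,\alpha)\ge1$,*

$$(1+\hat\delta)/A\le\operatorname{med}(\boldsymbol\beta)\le A(1+\hat\delta).$$

**Proof of Lemma 2.** Let $z_i=\boldsymbol x_i^{\mathrm T}\boldsymbol\Delta$. A clean observation has $\psi_i=\psi_a(z_i+\epsilon_i)$. By (S1.1), a noisy one has

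$$|\psi_i|\le I(|z_i|>\nu-a).\tag{S4.6}$$

Neither expression involves the noisy responses. Split each sum according to signs and apply Lemma 1(b). Since $|\mathcal I_0|/n\le\kappa\bar\pi$, this gives the bound on $D$.

The function $t\mapsto E\psi_a(t+\epsilon)$ vanishes at zero, and its derivative $E[\epsilon\psi_a(t+\epsilon)]$ is bounded by one. For $\|\boldsymbol w\|_\Sigma\le1$, the Cauchy–Schwarz inequality therefore gives

$$|E[\boldsymbol x^{\mathrm T}\boldsymbol w\,\psi_a(z+\epsilon)]|\le\delta,\qquad E[|\boldsymbol x^{\mathrm T}\boldsymbol w|I(|z|>\nu-a)]\le\delta/(\nu-a).$$

Lemma 1 now yields the bound on $G$.

Finally, $z+\epsilon$ has variance $1+\delta^2$ and a density bounded by $\min\{1,B/\delta\}$. With probability at least $1-\alpha/4$, its absolute value thus lies between two constant multiples of $1+\delta$. By (S4.5) and Lemma 1, more than half of all absolute residuals lie in that range. ■

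The threshold enters through the next lemma.

**Lemma 3.** *Let $\kappa\le1-2\alpha$ and $R>1$. For Gaussian features, put $\delta_1=d(\kappa+\alpha/2)$ and $\delta_2=d(\kappa+\alpha)$. For the features in C2′, put $\delta_1=4B/\alpha$ and $\delta_2=2\delta_1$.*

*(a) In both cases, $F_\infty\ge c\delta$ for $\delta\ge\delta_1$, whatever the gap.*

*(b) Under C2, there is $a_0\in(0,C]$ such that $\nu-a\ge c$ and $F_a\ge c\delta^2$ for $a\in[a_0,a_0+\alpha]$ and $\delta\le\delta_2$.*

*(c) For Gaussian features and $\nu\ge\alpha$, there is $c_R>0$ such that $F_a\ge c_R\delta^2$ for $a\in[1/R,\alpha/2]$ and $\delta\le c_R$.*

*(d) For the features in C2′, there are $c_R>0$ and $\nu_R\ge R+1$ such that $F_a\ge c_R\delta^2$ for $a\in[1/R,R]$, $\delta\le R$ and $\nu\ge\nu_R$.*

*Here $c_R$ and $\nu_R$ depend only on $R,B,\alpha$.*

**Proof of Lemma 3.** We may assume $\delta>0$. Consider Gaussian features first, and let $s=\sqrt{1+\delta^2}$. Since $E[z\mid z+\epsilon]=\delta^2(z+\epsilon)/s^2$,

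$$F_a=\sqrt{\frac2\pi}\,\delta\left[\frac\delta s\{1-q(a/s)\}-\kappa\,q\Big(\frac{(\nu-a)_+}\delta\Big)\right].\tag{S4.7}$$

For $a=\infty$ the bracket is $\delta/s-\kappa$. This is at least $\alpha/2$ when $\delta\ge\delta_1$, which proves (a).

For (b), let $\kappa'=\kappa+\alpha$, and let $(u_1,u_2)$ attain the minimum in (S1.3) at $\kappa'$. Exchanging the coordinates cannot lower the objective, so $u_2\ge u_1$. Hence $q(u_2)\le1/2$ and $u_2>1$. Comparison with the point $u_1=u_2=\sqrt{2\log2}$ gives $u_1\le3$ and $u_2\le3/\alpha$.

Set $a_0=u_1/\sqrt{1-\kappa'^2}$, so that $\nu_c(\kappa')=a_0+u_2\delta_2$. For $a\in[a_0,a_0+\alpha]$, C2 gives $\nu-a\ge u_2\delta_2\ge\alpha$. Let $t=\delta/\delta_2\le1$. Then $s\le1/\sqrt{1-\kappa'^2}$, and

$$\frac\delta s\ge\kappa't,\qquad1-q(a/s)\ge1-q(u_1)=q(u_2),\qquad q\Big(\frac{\nu-a}\delta\Big)\le q(u_2/t)\le t\,q(u_2).$$

The last inequality holds because $uq(u)$ decreases on $[1,\infty)$. The bracket in (S4.7) is thus at least $(\kappa'-\kappa)tq(u_2)\ge c\delta$, which proves (b).

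For (c), take $\delta\le1$. The first term in the bracket is at least a positive multiple of $\delta$, depending on $R$. The second is at most $q(\alpha/(2\delta))\le8\delta^2/\alpha^2$. The first dominates for small $\delta$.

Now consider the features in C2′. The density bound gives $E|z|\ge\delta/(4B)$. Also $tE\psi_\infty(t+\epsilon)=|t|P(|\epsilon|<|t|)\ge|t|-1$. Hence $F_\infty\ge\alpha\delta/(2B)-1$, which gives (a). For finite $a$,

$$tE\psi_a(t+\epsilon)=2tq(t)\int_0^a\sinh(rt)\phi(r)\,\mathrm dr\ge2t^2q(t)\int_0^ar\phi(r)\,\mathrm dr.$$

The density bound and Chebyshev's inequality give $P\{\delta/(4B)\le|z|\le2\delta\}\ge1/4$. In the range of (d), the first term of $F_a$ is therefore at least $2c_R\delta^2$ for some $c_R>0$. The subtracted term is at most $\delta^2/(\nu-a)$, so $\nu_R=R+1+1/c_R$ suffices. ■

Lemma 3 is expressed in the prediction norm. To keep the threshold exact, the update must be controlled in that norm with a leading factor close to one.

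**Lemma 4.** *Let $\omega=\max\{4\Lambda^2\sqrt{m/K},\,6\Lambda/\sqrt N\}<1$, $\boldsymbol\beta^+=U_a(\boldsymbol\beta)$ and $\hat\delta_+=\|\mathbf X(\boldsymbol\beta^+-\boldsymbol\beta^*)\|_n$. Then*

$$(1-\omega)\hat\delta_+\le(\hat\delta^2-2\eta D+\eta^2G^2)^{1/2}+\omega\eta G\le\hat\delta+2\eta G.\tag{S4.8}$$

**Proof of Lemma 4.** The point $\boldsymbol\gamma^{(l+1)}$ minimizes

$$\nabla\mathcal L(\boldsymbol\gamma^{(l)})^{\mathrm T}(\boldsymbol\gamma-\boldsymbol\gamma^{(l)})+2\Lambda\|\boldsymbol\gamma-\boldsymbol\gamma^{(l)}\|_2^2$$

over $K$-sparse $\boldsymbol\gamma$, and the minimum is at most zero. By (S4.4), each step lowers $\mathcal L$ by at least $\Lambda\|\boldsymbol\gamma^{(l+1)}-\boldsymbol\gamma^{(l)}\|_2^2$. The total decrease is

$$\eta\langle\boldsymbol\psi,\mathbf X(\boldsymbol\gamma^{(N)}-\boldsymbol\beta)\rangle_n-\tfrac12\|\mathbf X(\boldsymbol\gamma^{(N)}-\boldsymbol\beta)\|_n^2\le\tfrac12\eta^2G^2.$$

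Thus the selected step $\boldsymbol u=\boldsymbol\beta^+-\boldsymbol\gamma^{(l)}$ has $\|\boldsymbol u\|_2\le\eta G/\sqrt{2\Lambda N}$.

Write $\boldsymbol\beta^+=H(\boldsymbol b;K)$ with $\boldsymbol b=\boldsymbol\gamma^{(l)}-(4\Lambda)^{-1}\nabla\mathcal L(\boldsymbol\gamma^{(l)})$, and let $\boldsymbol w=\boldsymbol\beta^+-\boldsymbol\beta^*$. We use the inequality of Liu and Barber (2020),

$$(\boldsymbol\beta^+-\boldsymbol b)^{\mathrm T}\boldsymbol w\le\tfrac12\sqrt{m/K}\,\|\boldsymbol w\|_2^2.\tag{S4.9}$$

To verify it, let $S$ be the retained set, $k=|\mathcal M\setminus S|$ and $t=\min_{j\in S}|b_j|$. The left side is at most $t\sqrt k\|\boldsymbol\beta^*_{\mathcal M\setminus S}\|_2$. On the other hand,

$$\|\boldsymbol w\|_2^2\ge\|\boldsymbol\beta^*_{\mathcal M\setminus S}\|_2^2+(K-m+k)t^2\ge2t\sqrt{K-m+k}\,\|\boldsymbol\beta^*_{\mathcal M\setminus S}\|_2.$$

Since $kK\le m(K-m+k)$, (S4.9) follows.

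We have $\nabla\mathcal L(\boldsymbol\beta^+)=4\Lambda(\boldsymbol\beta^+-\boldsymbol b-\boldsymbol u)+\mathbf X^{\mathrm T}\mathbf X\boldsymbol u/n$. By (S4.4) and (S4.9),

$$\nabla\mathcal L(\boldsymbol\beta^+)^{\mathrm T}\boldsymbol w\le2\Lambda\sqrt{m/K}\|\boldsymbol w\|_2^2+6\Lambda\|\boldsymbol u\|_2\|\boldsymbol w\|_2\le\omega\hat\delta_+^2+\omega\eta G\hat\delta_+.$$

Let $\Pi$ project onto the span of the at most $3K$ columns used by $\boldsymbol\beta$, $\boldsymbol\beta^+$ and $\boldsymbol\beta^*$. The left side equals $\hat\delta_+^2-\langle\eta\Pi\boldsymbol\psi-\mathbf X\boldsymbol\Delta,\mathbf X\boldsymbol w\rangle_n$. Since $\|\Pi\boldsymbol\psi\|_n\le G$,

$$\|\eta\Pi\boldsymbol\psi-\mathbf X\boldsymbol\Delta\|_n^2\le\hat\delta^2-2\eta D+\eta^2G^2.$$

The Cauchy–Schwarz inequality gives the first bound in (S4.8). The second follows from $|D|\le\hat\delta G$. ■

**Proof of Theorem 1.** We start with a contraction criterion. Suppose that, for a constant $L\ge1$,

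$$D\ge\frac{\hat\delta^2}{L(1+\hat\delta)},\qquad G\le\frac{L\hat\delta}{1+\hat\delta}.\tag{S4.10}$$

Lemmas 2 and 4 give

$$(1-\omega)\hat\delta_+\le\hat\delta\left[\{1-2\theta/(AL)+(\theta AL)^2\}^{1/2}+\omega\theta AL\right].$$

Taking $\theta\le(AL)^{-3}$ and then $\omega$ small yields $\hat\delta_+\le\varrho\hat\delta$ with $\varrho<1$.

The constants $J,R,\nu_0,L$ used below do not depend on $\theta$ or $\omega$. We choose them first, then $\theta$, then $\omega$ through $N$ and $K/m$, and finally the upper bound on $\xi$.

*Step 1.* The numbers $\delta_1,\delta_2$ and $\delta_2-\delta_1$ lie between positive constants. Let $\delta'<\delta''$ trisect $[\delta_1,\delta_2]$. By Lemma 1(a), $\hat\delta\ge\delta'$ implies $\delta\ge\delta_1$, and $\hat\delta\le\delta''$ implies $\delta\le\delta_2$.

Take $a=\infty$. If $\hat\delta\ge\delta'$, Lemmas 2 and 3(a) give $D\ge c\hat\delta$. Together with $G\le1$, this implies (S4.10). If $\hat\delta<\delta'$, the second bound in (S4.8) gives $\hat\delta_+\le\delta''$ for small $\theta$ and $\omega$. Thus $\hat\delta_+\le\max\{\varrho\hat\delta,\delta''\}$. The initial error is at most $\sqrt{2\Lambda}\|\boldsymbol\beta^*\|_2$, so the choice of $T$ yields

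$$\hat\delta(\bar{\boldsymbol\beta})\le\delta'',\qquad1/A\le\hat\sigma\le A(1+\delta'').\tag{S4.11}$$

*Step 2.* Suppose a window satisfies $\nu-a\ge c$, and $F_a\ge c\delta^2$ throughout a ball $\hat\delta\le\delta_*$ of constant radius. On this ball, Lemma 2 gives $D\ge c\hat\delta^2-C\xi\hat\delta$ and $G\le C(\hat\delta+\xi)$. If $\hat\delta$ exceeds a large multiple of $\xi$, then (S4.10) holds. Otherwise (S4.8) gives $\hat\delta_+\le C\xi$. Therefore

$$\hat\delta_+\le\max\{\varrho\hat\delta,C\xi\}\le\delta_*,\tag{S4.12}$$

and this bound can be iterated.

Choose a constant $h_0$ with $P(|\epsilon|\le h_0)\ge1-\alpha/4$. Under C2′, set $a_0=1$. By (S4.11), a constant integer $J$ can be chosen so that

$$\hat\sigma/J\le\alpha/2,\qquad h=J\hat\sigma\ge\max\{2h_0,a_0\}.$$

Let $R$ be a constant exceeding $2$, $\delta_2$, $AJ$ and $40BAJ(1+\delta'')$. In C2′, take $\nu_0=\nu_R$.

One grid window lies in $[a_0,a_0+\alpha]$. For this window, Lemma 3(b) or 3(d) allows us to apply (S4.12) with $\delta_*=\delta''$. Hence some $\boldsymbol b^\circ\in\mathcal C$ has $\hat\delta(\boldsymbol b^\circ)\le C\xi$.

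*Step 3.* By Markov's inequality, at most $Cn\xi$ indices have $|\boldsymbol x_i^{\mathrm T}(\boldsymbol b^\circ-\boldsymbol\beta^*)|>h_0$. Every other clean index with $|\epsilon_i|\le h_0$ has $|r_i(\boldsymbol b^\circ)|\le h$. For $\boldsymbol b\in\mathcal C$, let $\Omega_{\boldsymbol b}=\{\boldsymbol x:|\boldsymbol x^{\mathrm T}(\boldsymbol b-\boldsymbol b^\circ)|>2h\}$. Lemma 1(b), the independence of $\boldsymbol x$ and $\epsilon$, and (S4.5) give

$$\frac1n\sum_{i=1}^nI_{\Omega_{\boldsymbol b}}(\boldsymbol x_i)\Big\{I(|r_i(\boldsymbol b^\circ)|\le h)-\frac12\Big\}\ge\frac\alpha4P(\Omega_{\boldsymbol b})-C\xi.\tag{S4.13}$$

Changing signs and maximizing over $\boldsymbol b$ shows that $W(\boldsymbol b^\circ)\le C\xi$. If $\boldsymbol x_i\in\Omega_{\boldsymbol b}$ and $|r_i(\boldsymbol b^\circ)|\le h$, then $|r_i(\boldsymbol b)|>h$. So $W(\boldsymbol b)$ is at least the left side of (S4.13). Since $W(\check{\boldsymbol\beta})\le W(\boldsymbol b^\circ)$, we obtain

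$$P(\Omega_{\check{\boldsymbol\beta}})\le C\xi.\tag{S4.14}$$

*Step 4.* The final window lies in $[1/R,\alpha/2]$, so $\nu-a\ge\alpha/2$. For Gaussian features, (S4.14) and $h\le C$ force $\|\check{\boldsymbol\beta}-\boldsymbol b^\circ\|_\Sigma\le C/\sqrt{\log(1/\xi)}$. For small $\xi$, we thus have $\hat\delta(\check{\boldsymbol\beta})\le c_R/2$. Lemma 3(c) gives (S4.12) with $\delta_*=c_R/2$.

Under C2′, (S4.14) and the density bound force $\|\check{\boldsymbol\beta}-\boldsymbol b^\circ\|_\Sigma\le8Bh\le R/5$. Thus $\hat\delta(\check{\boldsymbol\beta})\le R/2$, and Lemma 3(d) gives (S4.12) with $\delta_*=R/2$.

In both cases, iterating (S4.12) and applying (S4.4) proves the theorem. ■

### S4.2 Proof of Theorem 2

Condition on a first batch in the event of Lemma 1, whose complement has probability at most $e^{-V}\le1/p$. Then $\boldsymbol\Delta=\boldsymbol\beta^*-\hat{\boldsymbol\beta}$ is fixed and supported in $S^*=\mathcal M\cup S_0$. Also $\delta\le C\xi$ and $a=\hat\sigma/J\in[1/R,\alpha/2]$. All data below belong to the second batch. Write $\boldsymbol z=\mathbf X\boldsymbol\Delta$ and $\beta_{\min}=\min_{\mathcal M}|\beta_j^*|$.

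We first reduce to a linear model. Since $n\ge CV\log n$, we have $\max_i|z_i|\le\alpha/2$ except with probability $2/n$. By (S4.6), all noisy observations then have $\psi_i=0$. It therefore suffices to analyze Step 5 with $\psi_i$ replaced by $I(i\in\mathcal I_1)\psi_a(z_i+\epsilon_i)$. This vector is a function of $(\boldsymbol z,\boldsymbol\epsilon)$. Decompose it as

$$\boldsymbol\psi=\tau\mathbf X\boldsymbol\Delta+\boldsymbol\zeta,\qquad\tau=\langle\boldsymbol z,\boldsymbol\psi\rangle_n/\|\boldsymbol z\|_n^2,$$

with $\tau=0$ if $\delta=0$. Then $\boldsymbol\zeta\perp\boldsymbol z$ and $\|\boldsymbol\zeta\|_n\le1$.

If $\delta>0$, the matrix $\mathbf X-\boldsymbol z(\Sigma\boldsymbol\Delta)^{\mathrm T}/\delta^2$ has i.i.d. centered Gaussian rows and is independent of $(\boldsymbol z,\boldsymbol\epsilon)$. Given $(\boldsymbol z,\boldsymbol\epsilon)$, the law of $\mathbf X$ is thus invariant under the orthogonal maps $\mathbf O$ of $\mathbb R^n$ that fix $\boldsymbol z$. The same is true if $\delta=0$.

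Step 5 behaves identically on $(\mathbf O^{\mathrm T}\mathbf X,\boldsymbol\psi)$ and $(\mathbf X,\mathbf O\boldsymbol\psi)$. Taking $\mathbf O$ Haar distributed, we may assume that, given $(\mathbf X,\boldsymbol\epsilon)$, the vector $\boldsymbol\zeta$ is uniform on a sphere of radius at most $\sqrt n$ in $\boldsymbol z^\perp$. The spherical cap bound then gives

$$P(|\boldsymbol u^{\mathrm T}\boldsymbol\zeta|>t\|\boldsymbol u\|_2\mid\mathbf X,\boldsymbol\epsilon)\le2e^{-t^2/4}$$

for any $\boldsymbol u$ determined by $\mathbf X$.

Let $\boldsymbol\gamma^\circ$ and $\boldsymbol\zeta^\circ$ be the least squares coefficient and residual of $\boldsymbol\psi$ on $S^*$. Under (S4.4), each coordinate of the three vectors in (S4.15) equals $\boldsymbol u^{\mathrm T}\boldsymbol\zeta$ for some such $\boldsymbol u$ with $\|\boldsymbol u\|_2^2\le2\Lambda/n$. With probability at least $1-C/p$, Lemma 1(a) therefore holds and

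$$\max\big\{\|\mathbf X^{\mathrm T}\boldsymbol\zeta/n\|_\infty,\ \|\mathbf X^{\mathrm T}\boldsymbol\zeta^\circ/n\|_\infty,\ \|\boldsymbol\gamma^\circ-\tau\boldsymbol\Delta\|_\infty\big\}\le\lambda_0:=C\sqrt{\log p/n}.\tag{S4.15}$$

By the first term of (S4.7), the mean of $\langle\boldsymbol z,\boldsymbol\psi\rangle_n$ lies in $[c\delta^2,\delta^2]$. Its summands are independent and bounded in magnitude by $|z_i|$. Outside a further event of probability $C/p$, its deviation from the mean is thus at most $C\delta\lambda_0$.

This has two consequences. First, $\|\tau\boldsymbol z\|_n\le C(\delta+\lambda_0)\le C\sqrt K\lambda_0$. Let $\Pi_S$ project onto the columns in $S$. By (S4.4) and (S4.15), for large $C_0$,

$$\|\Pi_S\boldsymbol\psi\|_n^2\le CK\lambda_0^2<K\lambda^2\qquad\text{whenever }|S|\le2K.\tag{S4.16}$$

Second, if $\mathcal M\not\subset S_0$, then $\delta\ge\beta_{\min}/\sqrt\Lambda$, and the signal condition gives $\tau\ge c$. For any prescribed constant $C_1$, a large enough constant in that condition yields

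$$|\gamma_j^\circ|\ge c\beta_{\min}-\lambda_0\ge C_1\lambda,\qquad j\in\mathcal M\setminus S_0.\tag{S4.17}$$

The remaining argument is deterministic. Each move lowers $\mathrm{RSS}(S)+2\lambda^2|S\setminus S_0|$ by more than $\lambda^2$. After $K$ moves, we would have $|S|\le2K$ and

$$\|\Pi_S\boldsymbol\psi\|_n^2\ge\mathrm{RSS}(S_0)-\mathrm{RSS}(S)>K\lambda^2,$$

contrary to (S4.16). The search thus stops earlier, at a set $S\supset S_0$ with $|S|\le2K$.

Let $\boldsymbol\gamma$ and $\boldsymbol\zeta^S$ be the least squares coefficient and residual on this set. Deleting $j$ raises RSS by at most $2\Lambda\gamma_j^2$. Adding $j$ lowers it by at least $\langle\mathbf X_j,\boldsymbol\zeta^S\rangle_n^2/(2\Lambda)$. Since no move is possible,

$$|\gamma_j|\ge\lambda/\sqrt{2\Lambda}\quad(j\in S\setminus S_0),\qquad|\langle\mathbf X_j,\boldsymbol\zeta^S\rangle_n|\le\sqrt{6\Lambda}\,\lambda\quad(j\notin S).\tag{S4.18}$$

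The vector $\boldsymbol w=\boldsymbol\gamma-\boldsymbol\gamma^\circ$ is $3K$-sparse, and $\mathbf X\boldsymbol w=\boldsymbol\zeta^\circ-\boldsymbol\zeta^S$. The normal equations, (S4.15), (S4.17) and (S4.18) give

$$\frac{\|\boldsymbol w\|_2^2}{2\Lambda}\le\sum_{j\in S\setminus S^*}w_j\langle\mathbf X_j,\boldsymbol\zeta^\circ\rangle_n-\sum_{j\in S^*\setminus S}w_j\langle\mathbf X_j,\boldsymbol\zeta^S\rangle_n\le\max\Big\{\frac{\sqrt{2\Lambda}\lambda_0}\lambda,\frac{\sqrt{6\Lambda}}{C_1}\Big\}\|\boldsymbol w\|_2^2.$$

For large $C_0$ and $C_1$, this forces $\boldsymbol w=\mathbf 0$. But (S4.17) and (S4.18) show that $w_j\ne0$ on $S^*\setminus S$ and on $S\setminus S^*$. Hence $S=S^*$. ■

### S4.3 Proof of Theorem 3

The following lemma constructs noises that cancel the correlation between the features and every bounded function of the response.

**Lemma 5.** *Let $Z\sim N(0,1)$, $\delta=d(\kappa)$, $\pi_0/\pi_1=\kappa$ and $\nu<\nu_c(\kappa)$. There is a density $f_0(y|Z)$, vanishing when $|y-\delta Z|\le\nu$, such that the mixture $\pi_1\phi(y-\delta Z)+\pi_0f_0(y|Z)$ satisfies $E[Z\mid y]=0$. The joint law of $(Z,y)$ has finite chi-squared divergence from the product of its marginals.*

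**Proof of Lemma 5.** Let $s=1/\sqrt{1-\kappa^2}$, so that $\delta=\kappa s$ and $s^2=1+\delta^2$. Fix an integer $L$. Under the Rayleigh density $uq(u)$ on $(0,\infty)$, each interval

$$\mathcal B_j=\{u>0:(j-1)/L<q(u)\le j/L\},\qquad j=1,\dots,L,$$

has probability $1/L$. When $|Z|\in\mathcal B_j$, draw $U$ from the Rayleigh law conditioned on $\mathcal B_{L+1-j}$. Define the noisy response by

$$y=-s\operatorname{sign}(Z)\,U.$$

Then

$$|y-\delta Z|=s(U+\kappa|Z|),\qquad q(U)+q(|Z|)\le1+1/L.$$

Consider the minimum of $s(u_1+\kappa u_2)$ over $u_1,u_2\ge0$ with $q(u_1)+q(u_2)\le1+1/L$. The minimizers stay in a compact set as $L\to\infty$, and every limit point satisfies $q(u_1)+q(u_2)\le1$. Since $q$ is decreasing, the minimum tends to $\nu_c(\kappa)$. Fix $L$ so large that it exceeds $\nu$. This gives the required gap.

Let $g$ be bounded and measurable. A clean response is $N(0,s^2)$ and has $E[Z\mid y]=\kappa y/s$. Hence

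$$E_{\rm clean}[Zg(y)]=\kappa E[Zg(sZ)].$$

Weighting by $|Z|$ gives $|Z|$ the Rayleigh law. The intervals have equal Rayleigh mass, so $U$ also has the Rayleigh law under this weighting. Therefore

$$E_{\rm noisy}[Zg(y)]=\int_0^\infty u\phi(u)\{g(-su)-g(su)\}\,\mathrm du=-E[Zg(sZ)].$$

Since $\pi_1\kappa=\pi_0$, the two contributions cancel. Thus $E[Z\mid y]=0$.

The clean pair is Gaussian with correlation $\kappa$, so its divergence from independence is $\kappa^2/(1-\kappa^2)$. The noisy response depends on $Z$ only through its sign and interval, which take finitely many values, each with positive probability. Its likelihood ratio against independence is therefore bounded. Joint convexity of the chi-squared divergence completes the proof. ■

**Proof of Theorem 3.** Define $P_{\boldsymbol v}$ by Lemma 5 with $Z=\boldsymbol x^{\mathrm T}\boldsymbol v$, and let $\chi\ge1$ bound the divergence. In the normalized Hermite polynomials $h_k$,

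$$\ell_{\boldsymbol v}:=\frac{\mathrm dP_{\boldsymbol v}}{\mathrm dP_0}-1=\sum_{k\ge2}h_k(\boldsymbol x^{\mathrm T}\boldsymbol v)c_k(y),\qquad c_k(y)=E[h_k(Z)\mid y].$$

The term $k=1$ vanishes by Lemma 5. Hermite orthogonality gives

$$|E_{P_0}\ell_{\boldsymbol v}\ell_{\boldsymbol v'}|=\Big|\sum_{k\ge2}(\boldsymbol v^{\mathrm T}\boldsymbol v')^kEc_k^2\Big|\le\chi(\boldsymbol v^{\mathrm T}\boldsymbol v')^2.\tag{S4.19}$$

Let $\boldsymbol v'$ be an independent copy of $\boldsymbol v$, and let $O$ be the size of the intersection of their supports. Then $|\boldsymbol v^{\mathrm T}\boldsymbol v'|\le O/m$. Given $\boldsymbol v$, the variable $O$ is hypergeometric, and its $k$th factorial moment is at most $(m^2/p)^k$. In particular, $P(O>t\mid\boldsymbol v)\le(m^2/p)^t$ for $t>0$.

For (a), fix a query $g$ with means $\mu_{\boldsymbol v}$ and $\mu_0$ under $P_{\boldsymbol v}$ and $P_0$. Let

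$$\mathcal V=\{\boldsymbol v:(\mu_{\boldsymbol v}-\mu_0)^2>\operatorname{Var}_{P_0}(g)/(2n)\}.$$

Outside $\mathcal V$,

$$(\mu_{\boldsymbol v}-\mu_0)^2\le\frac{\mu_0(1-\mu_0)}{2n}\le\frac{\max\{\mu_{\boldsymbol v}(1-\mu_{\boldsymbol v}),\,|\mu_{\boldsymbol v}-\mu_0|\}}n,$$

so $\mu_0$ is a valid answer under $P_{\boldsymbol v}$.

Suppose $P(\mathcal V)>0$. Average $\operatorname{sign}(\mu_{\boldsymbol v}-\mu_0)\ell_{\boldsymbol v}$ over $\mathcal V$, and take its inner product with $g-\mu_0$ in $L^2(P_0)$. The Cauchy–Schwarz inequality and (S4.19) give

$$\frac1{2n}\le\chi E[(\boldsymbol v^{\mathrm T}\boldsymbol v')^2\mid\boldsymbol v,\boldsymbol v'\in\mathcal V]\le\chi\Big\{\frac{t^2}{m^2}+\frac{(m^2/p)^t}{P(\mathcal V)}\Big\}.$$

With $t=m/(2\sqrt{\chi n})$, this yields $P(\mathcal V)\le\rho$.

Let the oracle return $\mu_0$ whenever that answer is valid. Fix the random seed of the algorithm, and consider the run in which every answer is $\mu_0$. The actual run agrees with it except on a set of $\boldsymbol v$ of probability at most $Q\rho$. The output of this fixed run does not depend on $\boldsymbol v$.

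A fixed set of $2K$ features meets $\mathcal M$ with probability at most $2Km/p$. Any two values of $\boldsymbol\beta^*$ within $d(\kappa)/2$ of a fixed estimate have overlapping supports, because disjoint supports give distance $\sqrt2\,d(\kappa)$. These values therefore have total probability at most $P(O\ge1\mid\boldsymbol v)\le m^2/p$. This proves (a).

For (b), let $k=\lfloor m^2/(4\chi n)\rfloor$. The likelihood ratio of the sample is

$$\sum_{S\subset\{1,\dots,n\}}E_{\boldsymbol v}\prod_{i\in S}\ell_{\boldsymbol v}(\boldsymbol x_i,y_i).$$

Its terms are orthogonal under $P_0^n$, and those with $|S|>k$ are orthogonal to every polynomial of degree at most $k$. By the Cauchy–Schwarz inequality and (S4.19), it suffices to show that

$$\sum_{j=1}^k\binom nj\chi^jE(\boldsymbol v^{\mathrm T}\boldsymbol v')^{2j}\le\frac{m^2}p.$$

The random signs give $E(\boldsymbol v^{\mathrm T}\boldsymbol v')^{2j}\le m^{-2j}(2j-1)!!\,EO^j$. Expand $O^j$ in falling factorials. The coefficients are nonnegative and sum to at most $j^j$, so $EO^j\le j^jm^2/p$. Since $(2j-1)!!\le2^jj!$, the sum is at most

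$$\frac{m^2}p\sum_{j=1}^k\Big(\frac{2\chi nj}{m^2}\Big)^j\le\frac{m^2}p\sum_{j\ge1}2^{-j}=\frac{m^2}p.$$

This proves (b). ■

### S4.4 Proof of Proposition 1

The sums defining $W$ take finitely many values, so the maximum and minimum in Step 3 are attained. Under C2, the proof of Theorem 1 used the full gap requirement only through Lemma 3(b), to produce $\boldsymbol b^\circ\in\mathcal C$. We can now take $\boldsymbol b^\circ=\boldsymbol\beta^*$. The analysis of Steps 1 and 3 uses no gap and is uniform over $K$-sparse vectors. The analysis of Step 4 and the proof of Theorem 2 use only $\nu\ge\alpha$. Both conclusions follow. ■

## Bibliography

Chen, S., B. Wu, M. Lu, Z. Yang, and T. Wang (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *arXiv:2606.15219*.

Dalalyan, A. S. and P. Thompson (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *Advances in Neural Information Processing Systems 32*.

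Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *arXiv:2403.05529*.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. *arXiv:2604.04228*.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*, 73–84.

d'Orsi, T., C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. *arXiv:2111.02966*.

Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM 64*(2), Article 8.

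Hammouda, I., M. Ndaoud, and A.-K. Seghouane (2024). Robust regression under adversarial contamination: Theory and algorithms for the Welsch estimator. *arXiv:2412.19183*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A 69*(2), 217–232.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Klooster, J. and B. Nielsen (2025). On (in)consistency of M-estimators under contamination. *arXiv:2502.09145*.

Liu, H. and R. F. Barber (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference 9*(4), 899–933.

Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory 57*(10), 6976–6994.

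Shen, Y., J. Li, J.-F. Cai, and D. Xia (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. *arXiv:2305.06199*.

Suggala, A. S., K. Bhatia, P. Ravikumar, and P. Jain (2019). Adaptive hard thresholding for near-optimal consistent robust regression. *Conference on Learning Theory*, 2892–2897.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data, with supplementary material. *Statistica Sinica*, doi:10.5705/ss.202024.0248.

Xu, C. and J. Chen (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association 109*(507), 1257–1269.

Xu, J., P. Li, and B. Zheng (2026). Robust sparse signal recovery with outliers: A hard thresholding pursuit approach based on LAD. *arXiv:2601.06558*.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory 57*(7), 4689–4708.
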